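# How Many Search Terms Does Hub Synthesis Need?

Claude

*Autonomous unpublished manuscript*

*His reasons are as two grains of wheat hid in two bushels of chaff: you shall seek all day ere you find them.*
— William Shakespeare, *The Merchant of Venice. Act i. Sc. 1.*

## Abstract

Achlioptas, Fiat, Karlin and McSherry introduced a generative model of links, text and queries, together with a spectral search algorithm, *SP*. Under their rank and singular value hypotheses, we determine the worst-case number of search terms up to a constant factor. The answer is a function of the number $n$ of pages, a bound $k$ on the number of concepts, the accuracy, and four extreme singular values. Our lower bound holds for every algorithm, even one that is told the model, and *SP* attains it.

The answer differs from their stated condition in both directions. On well-conditioned webs with three concepts, nearly $\sqrt n$ terms can be necessary, although their theorem as stated asks only for an unbounded number. With Zipf singular values and $k=o(n^{1/6})$, constant accuracy takes $\Theta(k^4)$ terms rather than $k^5$. Under the same hypotheses we determine how much corruption of the model can be tolerated. We also show that lowering the rank hypothesis from $2k$ to $2k-1$ can make search no better than guessing.

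## 1. Introduction

Kleinberg's hubs and authorities [5] rank pages by their links. Achlioptas, Fiat, Karlin and McSherry [1] placed this idea in a model where links, page text and queries all arise from $k$ latent concepts, so that every query has a correct answer. Their algorithm *SP* forms a linear combination of pages whose hub text matches the query, and reports where that combination points.

Their guarantee is expressed through two matrices. The matrix $W$ holds the expected links, and $M$ holds the expected links and text side by side. Write $\kappa$ and $\rho$ for the condition numbers of $W$ and $M$. Theorem 3.1 of [1] asserts that the relative error of *SP* vanishes under three hypotheses:

1. The query has $\omega(k\kappa^2\rho^2)$ terms.
2. $\sigma_k(W)=\omega(\rho\sqrt n)$ and $\sigma_{2k}(M)=\omega(\kappa\rho\sqrt n)$.
3. The model matrices have full rank; in particular, $M$ has rank $2k$.

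Theorem 3.2 of [1] adds that a corruption of $M$ of norm $o(\sigma_{2k}(M))$ is harmless.

We ask how much any algorithm could improve on these requirements. The first is of particular interest, because the searcher has to type the terms.

### 1.1. Overview and Discussion

Suppose that there are at most $k$ concepts and that $M$ has full rank in the above sense. Suppose also that the nonzero singular values of $W$ and $M$ lie, up to constant factors, in $[w_-,w_+]$ and $[m_-,m_+]$. Put
$$\kappa=\frac{w_+}{w_-},\qquad \rho=\frac{m_+}{m_-},\qquad d=\min\Big\{k,\frac n{w_+}\Big\}.$$
Under a quantitative form of hypothesis 2, we prove that the expected number of terms necessary and sufficient for a small relative error $\varepsilon$ is, in the worst case, of order
$$L^*(\varepsilon)=\min\left\{\frac{\kappa^2\rho^2\min\{d,\rho^2\}}{\varepsilon^2}\cdot\frac n{m_+},\ \ \frac{\kappa\rho\sqrt{dn}}{\varepsilon}\right\}.\tag{1}$$

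The first expression has three notable features.

- The product $\kappa^2\rho^2$ of [1] is unavoidable.
- The factor $k$ can be reduced to $\min\{k,\rho^2,n/w_+\}$. This saving comes from the nonnegativity and boundedness of the model. It gives the exponent $4$ for Zipf spectra.
- There is a new factor $n/m_+$, which can approach $\sqrt n$. Because of it, Theorem 3.1 of [1] is false as stated, and remains false with any other algorithm in place of *SP*.

The last discrepancy has a specific source. The appendix of [1] measures a query by $\|q\|_2$, where $q$ is the *expected* query vector. The squared norm of a $0/1$ vector counts its terms, but the squared norm of its expectation may be far smaller. The version of the theorem that assumes $\|q\|_2=\omega(\sqrt k\kappa\rho)$ is correct, and our upper bound recovers it. That version does not identify the number of terms required.

For corruption, with sufficiently long queries and under the same hypotheses, the largest tolerable norm has order
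$$\varepsilon\min\{m_-/(\kappa\rho),\ w_-/\rho\}.$$
When $\kappa\rho$ is unbounded, this is less than Theorem 3.2 of [1] allows. It also shows that hypothesis 2 is exactly what an algorithm needs in order to withstand arbitrary perturbations of norm $\sqrt n$.

Finally, hypothesis 3 cannot be relaxed even by one. The example is a natural one, in which each page has a single hub concept and a single authority concept.

### 1.2. Additional Related Work

The analysis in [1] builds on that of Azar et al. [3]. Lee and Borodin [7] extended *SP* to personalized search. We know of no published lower bound for the model of [1].

The closest results concern inferring the topic of one short document. Kleinberg and Sandler [6] introduced an $\ell_1$ condition number for this kind of problem. The insight that Euclidean conditioning is a poor guide to sampled data is theirs. Arora et al. [2] gave linear estimators and lower bounds on document length for sparse topic vectors, and Bing et al. [4] obtained minimax $\ell_1$ rates. These works measure error in the topic vector and use $\ell_1$-type condition numbers of the topic matrix. They do not determine what the spectra of $W$ and $M$ imply about authority scores.

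Our tools are standard: Assouad's method and two-point testing [9], regular Hadamard matrices, and perturbation of pseudo-inverses [8]. The synthetic hub in Claim A.2 is that of [1], and the bound in that claim is in substance theirs. The new ingredients are the variance bound of Claim A.3 and the constructions that match both claims.

### 1.3. Organization of the Paper

Section 2 recalls the model and the algorithm. Section 3 gives a simple hard example and then states the main theorem. Section 4 discusses limitations and treats rank $2k-1$. The appendix proves the main theorem.

## 2. The Model

### 2.1. Webs, Queries and Answers

There are $n$ pages and $\ell\le n$ terms. A *web* with $k$ concepts consists of nonnegative matrices $H,A\in\mathbb R^{n\times k}$ and $S_H,S_A\in\mathbb R^{\ell\times k}$. These give the hub and authority topics of the pages and the hub and authority vocabularies of the concepts. Define
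$$W=HA^T,\qquad S=HS_H^T+AS_A^T,\qquad M=[W^T\,|\,S].$$

A searcher has a nonnegative topic $v\in\mathbb R^k$. The expected query is $q=S_Hv$, and the correct answer is $y=Av$. The entries of $M$ and $q$ lie in $[0,1]$.

An *instantiation* of a matrix or vector has independent entries in $[0,1]$ with the given means. An algorithm receives an instantiation $\widehat q$ of $q$ and an independent instantiation $\widehat M=[\widehat W^T|\widehat S]$ of $M+E$. Here $E$ is a fixed *corruption* such that $M+E$ has entries in $[0,1]$. The basic model has $E=0$. The expected number of search terms is $\|q\|_1$, and the *error* of an output $\widehat y$ is $\|\widehat y-y\|_2/\|y\|_2$.

The model of [1] allows $\ell=O(n)$ and any constant range. Padding with empty pages and rescaling reduce it to the form above. All our lower bounds use $0/1$ instantiations.

### 2.2. Profiles

A *profile* consists of an integer $k\ge2$ and numbers satisfying
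$$\sqrt n\le w_-\le w_+\le m_+\le n,\qquad \sqrt n\le m_-\le m_+,\qquad 1\le L\le n,\qquad \eta\ge0.$$
The lower limits $\sqrt n$ are weaker than hypothesis 2. The upper limits hold automatically, up to a factor $\sqrt2$, for singular values and query lengths in the model.

Fix a sufficiently large absolute constant $K$. An instance *fits* the profile if:

- it has $k'\le k$ concepts, $W$ has rank $k'$, and $M$ has rank $2k'$;
- the nonzero singular values of $W$ lie in $[w_-/K,Kw_+]$;
- the nonzero singular values of $M$ lie in $[m_-/K,Km_+]$;
- $\|q\|_1\ge L/K$ and $\|E\|_2\le\eta$.

We define $\kappa,\rho,d$ from the profile as in Section 1.1. Throughout, $n$ exceeds an absolute constant.

### 2.3. The Algorithm *SP*

*SP* truncates the singular value decompositions of $\widehat M$ and $\widehat W$, each at the last gap between consecutive singular values that reaches a given threshold. Call the results $\widetilde M$ and $\widetilde W$. The output is
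$$\widehat y=\widetilde W^T(\widetilde M^T)^+\binom{0}{\widehat q},$$
where $+$ denotes the pseudo-inverse.

Let $\Delta=\eta+C_0\sqrt n$, with $C_0$ as in (F1) below. Our analysis allows any threshold between $2\Delta$ and $\min\{w_-,m_-\}/(2K)$.

## 3. The Limits of Search

### 3.1. Notation and Standard Facts

Unmarked norms are Euclidean or spectral. We write $\mathbf 1_P$ for the indicator vector of a set $P$. The positive constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\Theta$, depend only on $K$.

**(F1)** A matrix with $n$ rows, at most $2n$ columns, and independent centered entries in $[-1,1]$ has norm at most $C_0\sqrt n$ with probability at least $1-e^{-n}$ [10, Theorem 4.4.5].

**(F2)** The Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/(b(1-b))$. Divergences add over independent coordinates, and total variation distance is at most $\sqrt{\mathrm{KL}/2}$ [9, Chapter 2].

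**(F3)** Let $\operatorname{dist}(\widehat y,y)=\min_{t\in\mathbb R}\|t\widehat y-y\|/\|y\|$. This is at most the error, and it ignores the scale of the output. For nonzero vectors it is the sine of the angle between them, which is a metric on lines. Hence
$$\operatorname{dist}(y',y)\le\operatorname{dist}(\widehat y,y')+\operatorname{dist}(\widehat y,y),$$
and this also holds trivially for $\widehat y=0$. For $\|z\|,\|z'\|\le1$, Lagrange's identity gives
$$\operatorname{dist}\big((1,z),(1,z')\big)\ge\|z-z'\|/2.$$

**(F4)** Let $g$ be a power of $4$, where $g=1$ is allowed. Let $R_g$ be the $g\times g$ tensor power of $\mathbf 1\mathbf 1^T-2I_4$. It is a symmetric $\pm1$ matrix with $R_g^2=gI$ and $R_g\mathbf 1=\sqrt g\,\mathbf 1$. Therefore
$$X_g=(\mathbf 1\mathbf 1^T+R_g)/2$$
is a symmetric $0/1$ matrix. Its singular values are $(g+\sqrt g)/2$, once, and $\sqrt g/2$, with multiplicity $g-1$.

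### 3.2. A Simple Hard Web and Intuition

A concept that uses many terms rarely can have the same singular value as one that uses a few terms always. In a query that mixes the two, however, the first concept supplies nearly all the terms.

To make this precise, fix $k\ge3$ and write $n=2kp$. Let the integer $s$ tend to infinity as slowly as desired, and put $a=\sqrt{s/p}$. Divide the pages into groups $P_i,Q_i$ of size $p$, for $0\le i<k$. Take disjoint term sets $T_i,U_i$, where $T_0$ and every $U_i$ have size $p$, and $T_1,\dots,T_{k-1}$ have size $s$. Column $i$ of $H$, $A$ and $S_A$ is $\mathbf 1_{P_i}$, $a\mathbf 1_{Q_i}$ and $\mathbf 1_{U_i}$, respectively. Column $0$ of $S_H$ is $a\mathbf 1_{T_0}$, and column $i\ge1$ is $\mathbf 1_{T_i}$.

**Proposition 3.1.** *On this web, let $v=s^{-3}(e_0+se_i)$ with $i$ uniform in $\{1,\dots,k-1\}$. With probability $1-o(1)$, the query has $\Theta_k(\sqrt n/s^{5/2})$ terms and hypotheses 1–3 hold. Yet no algorithm can name a page whose authority exceeds $1/s$ of the maximum with probability above $1/(k-1)+1/s$.*

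*Proof.* The $k$ nonzero singular values of $W$ equal $\sqrt{ps}=\omega(\sqrt n)$. Those of $M$ are $\sqrt{ps}$ and $\sqrt{2ps}$, each $k$ times. So the condition numbers are $1$ and $\sqrt2$. The number of query terms from $T_0$ is binomial with mean $\sqrt p/s^{5/2}$.

The expected number of query terms from $T_i$ is $1/s$. Deleting these terms changes the input with probability at most $1/s$ and makes it independent of $i$. Only the pages of $Q_i$ have authority exceeding $1/s$ of the maximum. ∎

An output with error $o(1)$ would identify $i$, so this contradicts the stated form of [1, Theorem 3.1].

The general construction has three further ingredients. The verbose concept has weak links and the others have strong links, which produces the factor $\kappa^2$. The verbose concept also uses the informative terms, and so masks them with sampling noise. Finally, many concepts share the informative terms according to the pattern $X_g$, which lets them all hide under one mask. Sharing among $g$ concepts costs a condition number of order $\sqrt g$, and this explains the cap $\rho^2$ in (1).

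### 3.3. The Main Theorem

For a profile, define $\Phi\geq 0$ and $\Psi$ by
$$\Phi^2=\frac{\kappa^2\rho^2}{L}\cdot\frac n{m_+}\cdot\min\Big\{d,\ \rho^2,\ \frac{d\,m_+}L\Big\},$$
$$\Psi(\eta)=\eta\max\Big\{\frac{\kappa\rho}{m_-},\frac\rho{w_-}\Big\}=\frac{\eta\,\kappa\rho}{\min\{m_-,w_+\}}.$$

**Theorem 3.2.** *The following hold for every profile.*

*(a) For every algorithm, possibly randomized and of unlimited running time, there is a fitting instance on which, with probability at least $1/3$,*
$$\operatorname{dist}(\widehat y,y)\ge c\min\{1,\ \Phi+\Psi(\eta)\}.$$

*(b) Suppose that $\Psi(\eta+\sqrt n)\le c$, and let $0<\gamma<1$. On every fitting instance, with probability at least $1-\gamma-e^{-n}$, the output of SP satisfies*
$$\frac{\|\widehat y-y\|}{\|y\|}\le C\left(\frac\Phi{\sqrt\gamma}+\Psi(\eta+\sqrt n)\right).$$

The zero output has error $1$. So for every profile with $\eta\ge\sqrt n$, the best error that can be guaranteed with probability $3/4$ is $\Theta(\min\{1,\Phi+\Psi(\eta)\})$.

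Hypothesis 2 says precisely that $\Psi(\sqrt n)\to0$. Also, $\Phi\le\varepsilon$ is equivalent to $L\ge L^*(\varepsilon)$, and multiplying $L$ by $t\ge1$ divides $\Phi$ by at least $\sqrt t$. This gives the following corollary, which includes the uncorrupted model.

**Corollary 3.3.** *Suppose that $\varepsilon\le c$ and $\Psi(\sqrt n)\le c\varepsilon$. Let $\eta^*=\varepsilon\min\{m_-/(\kappa\rho),\,w_-/\rho\}$.*

- *If $L\ge CL^*(\varepsilon)$ and $\eta\le c\eta^*$, then SP has error at most $\varepsilon$ with probability at least $3/4$ on every fitting instance.*
- *If $L\le cL^*(\varepsilon)$ or $\eta\ge C\eta^*$, then no algorithm has this guarantee.*

For example, take $k=2$, $w_+=m_+=L=n$, $w_-=m_-=n/\log n$ and $\eta=n/\log^3n$. The hypotheses of [1, Theorem 3.2] hold. The hard instances of Section A.3 even have $\|q\|_2=\Theta(\sqrt n)$, so they meet either reading of query length. But $\Psi(\eta)=1$, and so a constant error is unavoidable.

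The authors of [1] single out Zipf spectra as the realistic case. Call an uncorrupted instance with exactly $k$ concepts *Zipf* if $\sigma_i(W)$ for $i\le k$, and $\sigma_i(M)$ for $i\le2k$, are within a factor $K/2$ of $n/i$. Hypothesis 1 then asks for $\omega(k^5)$ terms.

**Corollary 3.4.** *Let $k\ge3$, $\varepsilon\le c$ and $k^3\le c\varepsilon\sqrt n$. In the worst case over Zipf instances, $\Theta(k^4/\varepsilon^2)$ expected terms are necessary and sufficient for error $\varepsilon$ with probability $3/4$.*

## 4. Discussion and Extensions

### 4.1. Limitations of the Results

1. Optimality is over all instances that fit a profile. On a particular web, another algorithm may need fewer terms than *SP*.
2. For $\eta<\sqrt n$, the two parts of Theorem 3.2 differ by the term $\Psi(\sqrt n)$. We show that hypothesis 2 is necessary against arbitrary perturbations of norm $\sqrt n$. We do not show that it is necessary against independent noise alone.
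3. The second expression in (1) relies on the bounded range of $\widehat q$. We do not treat queries that may repeat a term arbitrarily often.

### 4.2. If the Rank Falls Short by One

Section 4.2 of [1] proposes a variant of *SP* for the case $\operatorname{rank}M<2k$. No variant can have a useful worst-case guarantee there, even with noiseless data.

**Theorem 4.1.** *Let $k\ge2$ and let $2k^2$ divide $n$. There are $k$ uncorrupted instances with identical $W$, $S$ and $q$ such that:*

- *$H,A,S_H,S_A$ have rank $k$, and $M$ has rank $2k-1$;*
- *all nonzero singular values of $W$ and $M$ are at least $n/(3k)$, and $\|q\|_1=n/4$;*
- *the correct answers are the indicator vectors of $k$ equal sets that partition the pages.*

*Hence every algorithm, on one of these instances, names a page of nonzero authority with probability at most $1/k$. A uniformly random page does as well.*

*Proof.* For each pair $(r,r')\in[k]^2$, create $n/k^2$ pages with hub topic $e_r$ and authority topic $e_{r'}$. Then $H\mathbf 1=A\mathbf 1=\mathbf 1$, the matrix $[H|A]$ has rank $2k-1$, and the nonzero singular values of $W$ equal $n/k$.

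Split $n$ terms into $2k$ equal groups. Let $B=[b_1|\cdots|b_k]$ hold the indicators of the first $k$ groups, and let $B'$ hold the rest. Put $b=B\mathbf 1$. Instance $i$ has
$$S_H=\tfrac12\big(B+(b-b_i)\mathbf 1^T\big),\qquad S_A=\tfrac12\big(B'+b_i\mathbf 1^T\big),\qquad v=e_i.$$
Clearly $S_A$ has rank $k$. So does $S_H=\frac12B(I+(\mathbf 1-e_i)\mathbf 1^T)$, since its last factor has determinant $k$. In every instance,
$$q=b/2,\qquad S=\tfrac12\big(H(I+\mathbf 1\mathbf 1^T)B^T+AB'^T\big).$$
The entries of $S$ lie in $[0,1]$, and
$$MM^T\succeq SS^T\succeq\tfrac n{8k}(HH^T+AA^T).$$
The matrix $HH^T+AA^T$ has $2k-1$ nonzero eigenvalues, each equal to $n/k$ or $2n/k$. The columns of $M$ lie in the span of $[H|A]$, so the claims about $M$ follow. The answer in instance $i$ is $Ae_i$. ∎

The ambiguity is not special to this example. Suppose that $Hf=Af'\ne0$, that $S_H$ and $S_A$ have positive entries, and that $f^Tv\ne0$. For any topic $v'$ sufficiently near $v$, put $z=S_H(v-v')/(f^Tv')$. The vocabularies $S_H+zf^T$ and $S_A-zf'^T$ are positive, and with topic $v'$ they give the same $S$ and $q$. Thus one shared direction makes every nearby topic consistent with the data. Such a direction exists whenever the rows of $H$ and $A$ are normalized to sum to one.

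## A. Appendix: Proofs of Theorem 3.2 and Corollary 3.4

Section A.1 proves part (b). Sections A.2 and A.3 prove lower bounds of order $\min\{1,\Phi\}$ and $\min\{1,\Psi(\eta)\}$, and the larger of the two gives part (a). Section A.4 treats Zipf spectra.

### A.1. Upper bound

Let $F=HS_H^T$ and $x=H(H^TH)^{-1}v$. Then $q=F^Tx$ and $y=W^Tx$.

**Claim A.1.**
$$\|y\|\gtrsim w_-\|x\|,\qquad \|q\|\lesssim m_+\|x\|,\qquad \|q\|_\infty\le\min\{1,\sqrt n\|x\|\},\qquad \|x\|\gtrsim\frac L{\sqrt n\,m_+}.$$

*Proof.* The first bound holds because $x$ lies in the column space of $H$, which is that of $W$. Since $0\le F\le S$ entrywise, we have $\|F\|\le\|S\|\le\|M\|$, and each column of $F$ has norm at most $\sqrt n$. This gives the next two bounds. The last follows from $L\lesssim\|q\|_1\le\sqrt n\|q\|$. ∎

By (F1), with probability at least $1-e^{-n}$ we have $\|\widehat M-M\|\le\Delta$, and hence $\|\widehat W-W\|\le\Delta$. Fix such an $\widehat M$. Since $\Psi(\eta+\sqrt n)\le c$, we may assume that $\Delta\le\min\{w_-,m_-\}/(4K)$.

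By Weyl's inequality, each singular value moves by at most $\Delta$. In each of $\widehat M$ and $\widehat W$, the gap at the true rank is therefore at least $\min\{w_-,m_-\}/(2K)$, and all later gaps are at most $\Delta$. So *SP* selects the true ranks, and
$$\|\widetilde M-M\|,\ \|\widetilde W-W\|\le2\Delta,\qquad \|\widetilde M^+\|\lesssim1/m_-,$$
$$\|\widehat M\|\lesssim m_+,\qquad \|\widetilde W\|\lesssim w_+,\qquad \|\widetilde W\|_F\le2\|W\|_F.$$

Let $q'=\binom0q$. Over the choice of query, the mean output is $\bar y=\widetilde W^T(\widetilde M^T)^+q'$.

**Claim A.2.** $\|\bar y-y\|\lesssim\Psi(\Delta)\|y\|$.

*Proof.* The matrix $[A|H]$ has independent columns and the same column space as $M$. So that space contains a vector $u$ with $A^Tu=0$ and $H^Tu=v$. This vector satisfies $M^Tu=q'$ and $W^Tu=y$. In particular, $\|u\|\lesssim\|q\|/m_-\lesssim\rho\|x\|$.

Let $\Pi$ be the orthogonal projection onto the column space of $\widetilde M$, and let $\widetilde u=(\widetilde M^T)^+q'$. Then
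$$\widetilde u-\Pi u=(\widetilde M^T)^+(M-\widetilde M)^Tu,\qquad u-\Pi u=(I-\Pi)(M-\widetilde M)M^+u.$$
Thus $\|\widetilde u-u\|\lesssim\Delta\|u\|/m_-$, and
$$\|\bar y-y\|\le\|\widetilde W\|\|\widetilde u-u\|+\|\widetilde W-W\|\|u\|\lesssim\Delta\Big(\frac{w_+}{m_-}+1\Big)\rho\|x\|.$$
Now divide by $\|y\|\gtrsim w_-\|x\|$. ∎

**Claim A.3.** $\mathbf E\|\widehat y-\bar y\|^2\lesssim\Phi^2\|y\|^2$, *where the expectation is over the query.*

*Proof.* Let $h_t$ be the column of $(\widetilde M^T)^+$ indexed by term $t$. The entries of $\widehat q$ are independent, and $\operatorname{Var}\widehat q_t\le q_t$. So the expectation is at most
$$V=\sum_tq_t\|\widetilde W^Th_t\|^2.$$
We bound $V$ in two ways.

First, $\|W\|_F^2\le k\|W\|^2$. Since the entries of $W$ lie in $[0,1]$, also $\|W\|_F^2\le\mathbf 1^TW\mathbf 1\le n\|W\|$. Hence $\|W\|_F^2\lesssim dw_+^2$, and
$$V\le\|q\|_\infty\|\widetilde W\|_F^2\|\widetilde M^+\|^2\lesssim\frac{w_+^2}{m_-^2}\,d\min\{1,\sqrt n\|x\|\}.\tag{2}$$

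Second, $(\widetilde M^T)^+=(\widetilde M\widetilde M^T)^+\Pi\widehat M$. Let $\widehat S_t$ be column $t$ of $\widehat S$. Its entries lie in $[0,1]$, so
$$\|h_t\|^2\lesssim\|\widehat S_t\|^2/m_-^4\le\mathbf 1^T\widehat S_t/m_-^4.$$
Therefore
$$V\lesssim\frac{w_+^2}{m_-^4}\,\mathbf 1^T\widehat Sq\le\frac{w_+^2}{m_-^4}\sqrt n\,\|\widehat M\|\|q\|\lesssim\frac{w_+^2}{m_-^2}\,\rho^2\sqrt n\|x\|.\tag{3}$$

Combining (2), (3) and Claim A.1 gives
$$\frac V{\|y\|^2}\lesssim\frac{\kappa^2}{m_-^2}\min\Big\{\frac{d\sqrt n}{\|x\|},\frac{\rho^2\sqrt n}{\|x\|},\frac d{\|x\|^2}\Big\}\lesssim\frac{\kappa^2nm_+}{m_-^2L}\min\Big\{d,\rho^2,\frac{dm_+}L\Big\}=\Phi^2.\qquad∎$$

Markov's inequality completes the proof of part (b). Using $\|x\|\gtrsim\|q\|/m_+$ with (2) also gives $V/\|y\|^2\lesssim d\kappa^2\rho^2/\|q\|^2$. This yields the $\|q\|_2$ version of the theorem in [1].

### A.2. Lower bound from the query

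**Parameters.** Put
$$N=\lfloor n/4\rfloor\ge n/5,\qquad \lambda=L/m_+,\qquad \Lambda=\max\{1,\lambda\},\qquad j_0=\min\{d,\rho^2\Lambda\}.$$
In this notation,
$$\Phi^2=\frac{\kappa^2\,n\,j_0}{m_-^2\,\lambda\Lambda}.\tag{4}$$

Let $j$ be the largest power of $4$ not exceeding $\min\{j_0,k-1\}$. Then $j_0/8\le j\le n/w_+\le\sqrt n\le N$.

Let $g\ge1$ be the least power of $4$ with $g\ge j/\Lambda$. Then $g$ divides $j$. Either $g=1$ or $g<4j/\Lambda$, and in both cases $g\le4\rho^2$. Let $X=I_{j/g}\otimes X_g$. Each row and column of $X$ has at most $g$ ones.

Finally, set
$$p=\lfloor N/j\rfloor,\qquad s_0=\frac{j\,m_-^2}{n\,g}\ge1,\qquad s=\min\{\lfloor s_0\rfloor,p\}.$$
We have
$$js_0=\Big(\frac jg\Big)^2\frac{g\,m_-^2}n\le\frac{4\Lambda^2m_+^2}n=\frac{4\max\{L,m_+\}^2}n\le4n.\tag{5}$$
Since $p\ge N/(2j)\ge n/(10j)$, it follows that $s_0/40\le s\le s_0$.

**The web.** The concepts are $0,1,\dots,j$. Take disjoint page sets $P_0,Q_0$ of size $N$, and $P_i,Q_i$ of size $p$ for $1\le i\le j$. All other pages are empty. Take disjoint term sets $T_0$ of size $N$ and $T_1,\dots,T_j$ of size $s$. The columns of the model matrices are as follows.

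| | concept $0$ | concept $i\ge1$ |
|---|---|---|
| $H$ | $\mathbf 1_{P_0}$ | $\mathbf 1_{P_i}$ |
| $A$ | $\frac{w_-}n\mathbf 1_{Q_0}$ | $\frac{jw_+}n\mathbf 1_{Q_i}$ |
| $S_H$ | $\frac{m_+}n\mathbf 1_{T_0}+\frac1\Lambda\sum_{r=1}^j\mathbf 1_{T_r}$ | $\sum_{r=1}^jX_{ir}\mathbf 1_{T_r}$ |

To obtain $S_A$, copy $S_H$ onto fresh terms and rescale its columns so that $G=AS_A^T$ is a copy of $F=HS_H^T$, with $Q_i$ in place of $P_i$. The web uses at most $4N\le n$ pages and at most $4N$ terms. All entries of $M$ lie in $[0,1]$.

**Claim A.4.** *This web meets the rank and singular value requirements of the profile.*

*Proof.* The nonzero singular values of $W$ are $Nw_-/n=\Theta(w_-)$ and, with multiplicity $j$, $pjw_+/n=\Theta(w_+)$.

In the orthonormal bases of normalized indicators, $F$ is
$$\begin{pmatrix}a&b^T\\0&\sqrt{ps}\,X\end{pmatrix}=\begin{pmatrix}a&0\\0&\sqrt{ps}\,X\end{pmatrix}\begin{pmatrix}1&b^T/a\\0&I\end{pmatrix}.$$
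Here $a=Nm_+/n\ge m_+/5$, and $\|b\|^2=Njs/\Lambda^2\le m_+^2$ by (5). So the last factor and its inverse have norm at most $6$.

Also $ps=\Theta(m_-^2/g)$. By (F4), the singular values of $\sqrt{ps}X$ lie between $\Omega(m_-)$ and $O(\sqrt g\,m_-)=O(m_+)$. Thus $F$ has $j+1$ nonzero singular values, all between $\Omega(m_-)$ and $O(m_+)$.

Up to permutations and zero rows and columns, $M$ is the direct sum of $F$ and $[W^T|G]$. Both $W^T$ and $G$ have column space spanned by the vectors $\mathbf 1_{Q_i}$. So $[W^T|G]$ has $j+1$ nonzero singular values, all between $\sigma_{j+1}(F)$ and $\|W\|+\|F\|=O(m_+)$. The constants here are absolute, so a sufficiently large $K$ works. ∎

**The topics.** Let $\beta=\frac1{10}\min\{1,\Phi\}$ and $\delta=\beta/(j\kappa)$. For $\theta\in\{0,1\}^j$, put
$$v_\theta=\tfrac\lambda4\,(1,\delta\theta).$$
The expected query $q_\theta$ equals $L/(4n)$ on $T_0$, so $\|q_\theta\|_1\ge L/20$. On $T_r$, for $r\ge1$, it equals
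$$\frac\lambda{4\Lambda}+\frac{\lambda\delta}4(X\theta)_r.\tag{6}$$

**Claim A.5.** *The entries of $q_\theta$ are at most $1/2$. If $\theta$ and $\theta'$ differ in one coordinate, the Bernoulli instantiations of $q_\theta$ and $q_{\theta'}$ are within total variation distance $1/5$.*

*Proof.* By $s\le s_0$ and (4),
$$sg\,\lambda\Lambda\,\delta^2\le\frac{m_-^2\lambda\Lambda\,\beta^2}{n\,j\,\kappa^2}=\frac{j_0}j\cdot\frac{\beta^2}{\Phi^2}\le0.08.\tag{7}$$

If $g=1$, then (7) and $\lambda\le\Lambda$ give $\lambda\delta g\le1$. Otherwise $g<4j/\Lambda$, and $\lambda\delta g\le4j\delta\le1$. Since $(X\theta)_r\le g$, the values (6) lie in $[\lambda/(4\Lambda),1/2]$.

Changing one coordinate of $\theta$ changes at most $sg$ of these values, each by $\lambda\delta/4$. By (F2) and (7), the divergence is at most
$$sg\,\frac{(\lambda\delta/4)^2}{\lambda/(8\Lambda)}=\tfrac12sg\,\lambda\Lambda\,\delta^2\le0.04.$$
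The total variation distance is therefore at most $\sqrt{0.02}<1/5$. ∎

**Lemma A.6.** *For every algorithm, even one given $H,A,S_H,S_A$, there is a $\theta$ for which $\operatorname{dist}(\widehat y,Av_\theta)\ge\min\{1,\Phi\}/180$ with probability at least $1/3$.*

*Proof.* The answer $y_\theta=Av_\theta$ is proportional to $\mathbf 1_{Q_0}+\beta\sum_i\theta_i\mathbf 1_{Q_i}$. In an orthonormal basis, it is proportional to $(1,\beta\sqrt{p/N}\,\theta)$, and $1/(2j)\le p/N\le1/j$.

Let $\widehat\theta$ minimize $\operatorname{dist}(\widehat y,y_{\widehat\theta})$, and let $D$ be the Hamming distance between $\widehat\theta$ and $\theta$. By (F3),
$$\operatorname{dist}(\widehat y,y_\theta)\ge\tfrac12\operatorname{dist}(y_{\widehat\theta},y_\theta)\ge\frac\beta4\sqrt{\frac D{2j}}.$$

Draw $\theta$ uniformly. Only the query depends on $\theta$. Condition on all coordinates except the $i$th. Claim A.5 then shows that $\widehat\theta_i\ne\theta_i$ with probability at least $\frac12(1-\frac15)=\frac25$.

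Thus $\mathbf ED\ge2j/5$. Since $D\le j$, we have $D\ge j/10$ with probability at least $1/3$, and so the same holds for some fixed $\theta$. On this event the distance is at least $\beta/(4\sqrt{20})\ge\beta/18$. ∎

### A.3. Lower bound from corruption

Here we make one hub direction nearly parallel to one authority direction. Text can then be moved from one role to the other with little visible effect.

Keep $N$ and $\lambda$ as above. Let $f_1,\dots,f_4$ be the indicators of disjoint sets of $N$ pages, and let $t_1,\dots,t_4$ be the indicators of disjoint sets of $N$ terms. For $\xi,\zeta\ge0$ with $\xi+\zeta\le1$, define a web with two concepts:
$$H=\Big[f_1+\tfrac1\rho f_2\ \Big|\ f_3+\tfrac\zeta\rho f_2\Big],\qquad A=\tfrac1n\big[w_-f_1\ \big|\ w_+f_4\big],$$
$$S_H=\tfrac1n\big[m_+t_2+\xi m_-t_3\ \big|\ m_-t_3\big],\qquad S_A=\Big[\tfrac{m_+t_1+(1-\xi)m_-t_3}{w_-}\ \Big|\ \tfrac{m_-}{w_+}t_4\Big].$$

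The matrix $S$ is constant on each of the sixteen $N\times N$ blocks, with values
$$\frac1n\begin{pmatrix}m_+&m_+&m_-&0\\0&m_-&(\xi+\zeta)m_-/\rho&0\\0&0&m_-&0\\0&0&0&m_-\end{pmatrix}.\tag{8}$$
This is $\frac1n\operatorname{diag}(m_+,m_-,m_-,m_-)$ times a unit upper triangular $4\times4$ matrix with entries in $[0,1]$. Such a matrix and its inverse have bounded norm. So $S$ has four nonzero singular values, all between $\Omega(m_-)$ and $O(m_+)$.

The singular values of $H/\sqrt N$ lie in $[1,\sqrt3]$, so the nonzero singular values of $W$ are $\Theta(w_+)$ and $\Theta(w_-)$. The columns of $M$ lie in the span of $f_1,\dots,f_4$, and its entries lie in $[0,1]$. Hence $M$ has rank $4$, with $\sigma_4(M)\ge\sigma_4(S)$ and $\|M\|=O(m_+)$. Each of these webs therefore meets the requirements of the profile. Denote its matrix by $M_{\xi,\zeta}$.

**Lemma A.7.** *For every algorithm, even one given $M+E$ and $q$ exactly, there is a fitting instance on which $\operatorname{dist}(\widehat y,y)\ge\min\{1,\Psi(\eta)\}/4$ with probability at least $1/2$.*

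*Proof.* Let $z=\min\{1,\Psi(\eta)\}/\kappa$, and consider three instances.

| $(\xi,\zeta)$ | topic | direction of the answer |
|---|---|---|
| $(z,0)$ | $\lambda(1,0)$ | $f_1$ |
| $(0,0)$ | $\lambda(1,z)$ | $f_1+z\kappa f_4$ |
| $(0,z)$ | $\lambda(1,z)$ | $f_1+z\kappa f_4$ |

All three have $q=\frac Ln(t_2+\frac z\rho t_3)$. Its entries lie in $[0,1]$, and $\|q\|_1\ge L/5$.

The first and second instances have the same $W$. By (8), the first and third have the same $S$. In each case the two matrices $M$ differ in one block, and
$$\|M_{z,0}-M_{0,0}\|\le zm_-/\rho,\qquad \|M_{z,0}-M_{0,z}\|\le zw_+/\rho.$$

Since $z\le\eta\rho/\min\{m_-,w_+\}$, one of these norms is at most $\eta$. Corrupt the corresponding instance into $M_{z,0}$. Its input then has the same distribution as that of the uncorrupted first instance.

By (F3), the two answers are at distance at least $z\kappa/2$. So every output is at distance at least $z\kappa/4$ from one of them. ∎

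This completes the proof of Theorem 3.2.

### A.4. Zipf spectra

An uncorrupted Zipf instance fits the profile with $w_+=m_+=n$, $w_-=m_-=n/k$ and $\eta=0$. For this profile,
$$d=1,\qquad \Phi^2=k^4/L,\qquad \Psi(\sqrt n)=k^3/\sqrt n.$$
Sufficiency in Corollary 3.4 follows from Theorem 3.2(b).

For necessity, apply Section A.2 to this profile with $\lfloor n/2\rfloor$ in place of $n$ and with $L\le ck^4/\varepsilon^2$. The assumption on $k$ ensures that $L\le\lfloor n/2\rfloor$. Then $j=1$, so the hard web has two concepts, and its nonzero singular values lie between $\Omega(n/k)$ and $O(n)$. We make it Zipf by adding $k-2$ concepts on fresh pages and terms. These concepts have weight zero in the topics, so Lemma A.6 is unaffected.

Write $k-2=\sum_{i=0}^ra_i4^i$ with digits $a_i\in\{1,2,3,4\}$. Every positive integer has such an expansion. For each $g=4^i$, add $a_i$ disjoint copies of the following block of $g$ concepts.

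A block has page groups $P_h,Q_h$ and term groups $T_h,U_h$, for $1\le h\le g$. Each group has size $p_g=\lfloor n/(32g^{3/2})\rfloor$. The columns of $H,A,S_H,S_A$ for concept $h$ are, respectively,
$$\mathbf 1_{P_h},\qquad \sum_{h'}(X_g)_{hh'}\mathbf 1_{Q_{h'}},\qquad \sum_{h'}(X_g)_{hh'}\mathbf 1_{T_{h'}},\qquad \mathbf 1_{U_h}.$$
Together the blocks use at most $\sum_g8gp_g\le n/2$ pages, and equally many terms. Since $g\le k\le n^{1/6}$, we have $p_g=\Theta(n/g^{3/2})$.

Within a block, each of $W$, $HS_H^T$ and $AS_A^T$ is $X_g$ with every entry expanded to a $p_g\times p_g$ square. By (F4), the block contributes to $W$ one singular value of order $n/\sqrt g$ and $g-1$ of order $n/g$. It contributes the same values to $M$ twice, the second time multiplied by $\sqrt2$.

Consider the list of nominal values $n/\sqrt g$ and $n/g$ from all blocks. None is below $n/4^r$, and $4^r=\Theta(k)$. For $1\le t\le4^r$, the number of values that are at least $n/t$ lies between $t/4$ and $16t/3+4(1+\log_2t)$. So the $i$th largest value is $\Theta(n/i)$.

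This remains true after inserting the boundedly many singular values of the hard web. The combined web is therefore Zipf, which proves Corollary 3.4. ∎
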